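# Mixed norms of log-concave approximations, with applications to additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the maximum likelihood approximation of a density $g$ on $\mathbb R^d$ by a log-concave density. It is known that $f$ is less dispersed than $g$, and we ask whether it is also more peaked. The mixed Lebesgue norm with exponents $p_1,\dots,p_d$, outermost first, turns out never to be larger for $f$ than for $g$ if and only if $1\le p_1\le\dots\le p_d\le\infty$. In particular, conditional Rényi entropies of order greater than one can only increase. Marginals behave differently. We prove a reverse moment inequality with optimal constant $\sqrt{4d+1}$ and deduce that the maximum of a marginal density can grow by a factor of order $\sqrt d$, but no more. As an application, replacing additive noise with its log-concave approximation never increases the information about a log-concave signal. In the limit of weak signals, the score of $f$ is dominated by the score of $g$ in convex order.

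## 1. Introduction

The log-concave maximum likelihood estimator has a limit even when the model is wrong. This was shown by Cule and Samworth (2010) and, in full generality, by Dümbgen, Samworth and Schuhmacher (2011), cited below as [DSS]. If a distribution $Q$ on $\mathbb R^d$ has a finite mean and is not concentrated on a hyperplane, then one log-concave density $f$ maximizes $\int\log f\,dQ$, and the estimator converges to it. Comparing $f$ with $Q$ therefore reveals the systematic error of the method.

Few general comparisons are available; see the survey of Samworth (2025). The distribution $P$ with density $f$ satisfies
$$\int h\,dP\le\int h\,dQ\qquad\text{for all convex } h \tag{1}$$
[DSS, Remark 2.3]. Independence of coordinates is preserved [Samworth and Yuan (2012), Chen and Samworth (2013)]. Barber and Samworth (2021) proved local Hölder continuity of $Q\mapsto f$ and showed that mean absolute deviations shrink at most by some factor depending on $d$.

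Our aim is to find out whether $f$ can be more peaked than a density $g$ of $Q$. Two simpler models suggest opposite answers. Grenander's monotone approximation averages $g$ over intervals, so it lowers all $L^p$ norms with $p\ge1$. A mean-preserving contraction, which is what (1) describes, will typically raise them. We show that both effects occur, the first for conditional densities and the second for marginal ones.

In Section 2 we determine exactly which mixed Lebesgue norms are contracted by log-concave approximation. We also prove that
$$\int|\ell|\,dQ\le\sqrt{4d+1}\,\Big(\int\ell^2\,dP\Big)^{1/2}$$
for all affine functions $\ell$. This constant is optimal in every dimension, and it identifies the order of the factor of Barber and Samworth.

Section 3 concerns observations $Y=S+\varepsilon$ with independent signal $S$ and noise $\varepsilon$. The regression method of [DSS] in effect replaces the noise distribution with its log-concave approximation. We show that this makes the noise less informative about log-concave signals, although it has become smaller. Along the way we quantify the convolution inequality of [DSS, Theorem 3.5] and extend their continuity theorem to Sobolev norms. All proofs are in Section 4.

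## 2. Concentration of log-concave approximations

Let $\Phi$ be the set of upper semicontinuous, concave functions $\phi:\mathbb R^d\to[-\infty,\infty)$ with $\phi(x)\to-\infty$ as $\|x\|\to\infty$. Each of them satisfies $\phi(x)\le a-b\|x\|$ for some $a$ and $b>0$. Put
$$L(\phi,Q):=\int\phi\,dQ-\int e^{\phi(x)}dx+1,\qquad L(Q):=\sup_{\phi\in\Phi}L(\phi,Q).$$
Let $\mathcal Q_*$ consist of all distributions with finite mean which are not concentrated on a hyperplane. It contains every distribution whose density lies in $\mathcal G$, the set of probability densities with finite mean. We use three results from [DSS].

**(P.1)** (Theorem 2.2.) For $Q\in\mathcal Q_*$, the functional $L(\cdot,Q)$ has a unique maximizer $\psi\in\Phi$. The function $f:=e^\psi$ is a probability density, and $L(Q)=\int\psi\,dQ$ is finite.

**(P.2)** (Remark 2.4.) The approximation commutes with invertible affine maps.

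**(P.3)** (Theorem 2.15, Remark 2.16.) Let $Q_n\to Q$ within $\mathcal Q_*$ in the Mallows (Wasserstein) distance $D_1$. Then $f_n\to f$ pointwise off the boundary of $\{f>0\}$, and $\int e^{c\|x\|}|f_n-f|\,dx\to0$ for some $c>0$.

Throughout, $\psi$, $f$ and $P$ are the log-density, density and distribution approximating $Q$, and $g$ is the density of $Q$ when there is one. Subscripts are carried along. We write $P\preceq Q$ if (1) holds for all lower semicontinuous, convex $h$ with values in $(-\infty,\infty]$. By monotone convergence, it suffices to check maxima of finitely many affine functions.

### 2.1. A lifted moment inequality

Our starting point is that (1) remains true when the log-density is adjoined as an extra coordinate.

**Lemma 2.1.** *Let $Q\in\mathcal Q_*$.*

*(a) For every lower semicontinuous, convex $\Gamma:\mathbb R^{d+1}\to(-\infty,\infty]$,*
$$\int\Gamma(x,\psi(x))\,P(dx)\le\int\Gamma(x,\psi(x))\,Q(dx).$$
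*In particular, $P\preceq Q$ and $\int\psi\,dP=\int\psi\,dQ$.*

*(b) Conversely, let $P'$ have log-density $\psi'\in\Phi$. If $P'\preceq Q$ and $\int\psi'\,dP'=\int\psi'\,dQ$, then $P'=P$.*

Both conditions in (b) pass to product measures. This recovers the known fact that the approximation of $Q_1\otimes Q_2$ is $P_1\otimes P_2$.

### 2.2. Mixed norms

Let $\mathbf p=(p_1,\dots,p_d)\in(0,\infty]^d$. For a measurable function $u\ge0$ on $\mathbb R^d$, define $u_{[d]}:=u$ and
$$u_{[k-1]}(x_1,\dots,x_{k-1}):=\big\|u_{[k]}(x_1,\dots,x_{k-1},\cdot)\big\|_{L^{p_k}(\mathbb R)},\qquad k=d,\dots,1 .$$
The number $\|u\|_{\mathbf p}:=u_{[0]}$ is the mixed norm of Benedek and Panzone (1961), written here with the outermost exponent first.

**Theorem 2.2 (Contraction of mixed norms).** *The inequality*
$$\|f\|_{\mathbf p}\le\|g\|_{\mathbf p}$$
*holds for all $g\in\mathcal G$ if and only if*
$$1\le p_1\le p_2\le\dots\le p_d\le\infty. \tag{2}$$
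*If (2) holds with $p_1>1$ and $p_d<\infty$, then equality requires $f=g$ almost everywhere.*

By (P.2), the theorem applies in any system of affine coordinates.

**Remark 2.3 (Conditional entropies).** Split a random vector with density $g$ into two blocks $(X,Y)$. Arimoto's (1977) conditional entropy of order $\alpha\in(1,\infty]$ is
$$H_\alpha(Y\mid X):=\frac{\alpha}{1-\alpha}\log\int\|g(x,\cdot)\|_\alpha\,dx,$$
with prefactor $-1$ for $\alpha=\infty$. If $(X^*,Y^*)$ has density $f$, then Theorem 2.2 gives
$$H_\alpha(Y^*\mid X^*)\ge H_\alpha(Y\mid X).$$
In this sense, wrongly assuming log-concavity never makes one block look more predictable from the other.

**Example 2.4.** The density $g(x)=2^{-1}(1+x^2)^{-3/2}$ has approximation $f(x)=2^{-1}e^{-|x|}$ [DSS, Example 2.9]. The variance drops from $\infty$ to $2$, yet $\|f\|_p<\|g\|_p$ for all $p\in(1,\infty)$. For $p=\infty$ both norms equal $1/2$.

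### 2.3. Marginal distributions

Norms of marginal densities have inner exponent one, so (2) does not cover them. The next result limits how far a marginal can contract.

**Theorem 2.5 (Reverse moment inequality).** *For all $Q\in\mathcal Q_*$ and all affine $\ell:\mathbb R^d\to\mathbb R$,*
$$\int|\ell|\,dQ\le\sqrt{4d+1}\,\Big(\int\ell^2\,dP\Big)^{1/2}.$$
*For no $d$ can the constant be lowered.*

**Remark 2.6.** Let $c_d$ be the largest constant such that $\int|\ell|\,dP\ge c_d\int|\ell|\,dQ$ whenever $\int\ell\,dQ=0$. Barber and Samworth (2021, Lemma 7) showed that $c_d>0$. Theorem 2.5 and its proof yield
$$\frac1{4\sqrt{4d+1}}\le c_d\le\frac1{2\sqrt d}.$$

Now let $M(g):=\|g\|_{(\infty,1,\dots,1)}$ be the essential supremum of the density of the first coordinate.

**Theorem 2.7 (Peaks of marginal densities).** *In every dimension,*
$$\frac{\sqrt d}{6}\le\sup_{g\in\mathcal G}\frac{M(f)}{M(g)}\le4\sqrt{4d+1}.$$

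## 3. Applications to additive noise

### 3.1. Convolutions and mutual information

For $1\le q\le\infty$ and $u,v\ge0$ let
$$(u\star_qv)(x):=\|u(\cdot)\,v(x-\cdot)\|_q .$$
Then $\star_1$ is the usual convolution $\star$, while $\star_\infty$ is the sup-convolution, the functional form of Minkowski addition.

**Theorem 3.1.** *For $g_1,g_2\in\mathcal G$ and $1\le p\le q\le\infty$,*
$$\|f_1\star_qf_2\|_p\le\|g_1\star_qg_2\|_p .$$

Inequalities of this form are known for the symmetric decreasing rearrangement [Brascamp and Lieb (1976), Wang and Madiman (2014)]. Unlike that operation, log-concave approximation is affine equivariant and fixes every log-concave density.

Let $Y=S+\varepsilon$ with independent $S\sim R$ and $\varepsilon\sim Q$, and let $I_1(R,Q)$ be the Shannon mutual information of $S$ and $Y$. If $Q$ has density $g$, then Sibson's (1969) information of order $\alpha\in(1,\infty)$ is
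$$I_\alpha(R,Q):=\frac{\alpha}{\alpha-1}\log\int\Big(\int g(y-s)^\alpha R(ds)\Big)^{1/\alpha}dy .$$

**Theorem 3.2 (Loss of information).** *Let $Q\in\mathcal Q_*$, and let $R$ have a log-concave density. Then*
$$I_1(R,P)\le L(Q)-L(Q\star R)\le I_1(R,Q).$$
*If $Q$ has a density, then also $I_\alpha(R,P)\le I_\alpha(R,Q)$ for all $\alpha\in(1,\infty)$.*

For a Gaussian signal, Gaussian noise is the worst noise with a given covariance [Ihara (1978), Diggavi and Cover (2001)]. Theorem 3.2 is a nonparametric counterpart, and its Shannon case adapts the classical argument. The middle term is the gap whose positivity underlies Fisher consistency in [DSS, Section 3].

**Remark 3.3 (An entropy power inequality for $L$).** For all $Q_1,Q_2\in\mathcal Q_*$, including discrete distributions,
$$e^{-2L(Q_1\star Q_2)/d}\ge e^{-2L(Q_1)/d}+e^{-2L(Q_2)/d}.$$

**Example 3.4.** Some condition on the signal is necessary. Let $g=2$ on $[0,\frac14]\cup[\frac34,1]$. Lemma 2.1(b) shows that $f=1$ on $[0,1]$. If $S$ is uniform on $\{0,\frac34\}$, then $Y$ either determines $S$ or says nothing about it. Hence $I_1(R,Q)=\frac12\log2$, whereas $I_1(R,P)=\frac34\log2$.

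### 3.2. Weak signals and scores

For a density $g$ in the Sobolev space $W^{1,1}(\mathbb R^d)$, define the score $\rho_g:=\nabla g/g$ on $\{g>0\}$ and $\rho_g:=0$ elsewhere. Letting the second factor in Theorem 3.1 shrink to a point leads to a companion of (1).

**Theorem 3.5 (Convex order of scores).** *If $g\in\mathcal G\cap W^{1,1}(\mathbb R^d)$, then $f\in W^{1,1}(\mathbb R^d)$, and*
$$\int h(\rho_f)\,dP\le\int h(\rho_g)\,dQ$$
*for every lower semicontinuous, convex $h:\mathbb R^d\to(-\infty,\infty]$.*

**Remark 3.6.** Quadratic $h$ show that the Fisher information matrix for location can only decrease. Taking $h=0$ on a closed ball and $h=\infty$ outside shows that $\psi$ inherits any Lipschitz constant of $\log g$. Differentiability is not inherited, by Example 2.4. For $d=1$, Feng et al. (2024, Theorem 2) obtain an information inequality for a different projection, whose score is constructed as a monotone regression of $\rho_g$.

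Since Theorem 3.5 covers all convex $h$, it also transfers uniform integrability. This strengthens (P.3).

**Theorem 3.7 (Continuity in Sobolev norms).** *Let $1\le p<\infty$ and $g,g_n\in\mathcal G$. If $D_1(Q_n,Q)\to0$ and $g_n^{1/p}\to g^{1/p}$ in $W^{1,p}(\mathbb R^d)$, then $f_n^{1/p}\to f^{1/p}$ in $W^{1,p}(\mathbb R^d)$.*

By contrast, the symmetric decreasing rearrangement is discontinuous in $W^{1,p}$ when $d\ge2$ [Almgren and Lieb (1989)].

## 4. Proofs

We repeatedly use Prékopa's (1973) theorem: integrating a log-concave function over some of its variables gives a log-concave function of the others. Let $\Omega$ denote the interior of $\{f>0\}$. By (P.1), $Q\{f>0\}=1$, so $Q(\Omega)=1$ whenever $Q$ has a density.

**Proof of Lemma 2.1.** For (a) we use the perturbation method of [DSS, Remark 2.3]. By monotone convergence, we may assume that $\Gamma(x,s)=\max_{j\le N}(a_j^\top x+b_js+c_j)$. On $\{f>0\}$ put $\Delta(x):=\Gamma(x,\psi(x))$. Since $\psi(x)\le a-b\|x\|$, we have $|\Delta|\le C(1+|\psi|)$ for some $C$. For small $t>0$, the function
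$$\phi_t(x):=\min_{j\le N}\big((1-tb_j)\psi(x)-ta_j^\top x-tc_j\big)$$
belongs to $\Phi$. It equals $\psi-t\Delta$ on $\{f>0\}$ and $-\infty$ elsewhere. Thus
$$0\ge\frac{L(\phi_t,Q)-L(\psi,Q)}t=-\int\Delta\,dQ+\int\frac{1-e^{-t\Delta}}t\,dP .$$
As $\int e^{c|\psi|}dP<\infty$ for $c<1$, dominated convergence gives $\int\Delta\,dP\le\int\Delta\,dQ$. The identity for $\psi$ is the case $\Gamma(x,s)=\pm s$.

In (b), every $\phi\in\Phi$ satisfies
$$L(\phi,Q)\le L(\phi,P')\le L(\psi',P')=L(\psi',Q).$$
The middle step follows from the pointwise bound $\phi e^{\psi'}-e^\phi\le\psi'e^{\psi'}-e^{\psi'}$. ∎

**Proof of Theorem 2.2.** *Sufficiency for finite exponents.* Replace $f$ with $f1_\Omega$, which changes no norm. Each $f_{[k]}$ is finite and log-concave. It is positive exactly on $\Omega_k$, the projection of $\Omega$ onto the first $k$ coordinates. Define
$$w_k:=\big(f_{[k]}/f_{[k-1]}\big)^{p_k-1}\ \text{ on }\Omega_k,\qquad w_k:=0\ \text{ elsewhere}.$$
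As a function of $x_k$, $w_k$ has norm at most one for the exponent conjugate to $p_k$. By direct computation and by Hölder's inequality, respectively,
$$\int f_{[k]}w_k\,dx_k=f_{[k-1]},\qquad\int g_{[k]}w_k\,dx_k\le g_{[k-1]}. \tag{3}$$
Let $w:=w_1\cdots w_d$. Applying (3) for $k=d,\dots,1$ yields
$$\int w\,dP=\|f\|_{\mathbf p},\qquad\int w\,dQ\le\|g\|_{\mathbf p}.$$
On $\Omega$ we have $w=\exp\big((p_d-1)\psi+U\big)$, where
$$U:=(1-p_1)\log f_{[0]}-\sum_{k=1}^{d-1}(p_{k+1}-p_k)\log f_{[k]} .$$
By (2), $U$ is convex on $\Omega$. Extend it to $\mathbb R^d$ as the supremum of its affine minorants. Lemma 2.1(a) with $\Gamma(x,s)=\exp((p_d-1)s+U(x))$ now gives $\int w\,dP\le\int w\,dQ$, which proves the inequality.

Suppose that $p_1>1$ and $\|f\|_{\mathbf p}=\|g\|_{\mathbf p}$. Then Hölder's inequality in (3) is an equality almost everywhere on $\Omega_{k-1}$. Hence $g_{[k]}/f_{[k]}=g_{[k-1]}/f_{[k-1]}$ almost everywhere on $\Omega_k$, and induction gives $g=f$.

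*Sufficiency in general.* For $0<\theta<1$ define $\mathbf p(\theta)$ by $1/p_k(\theta)=(1-\theta)/p_k+\theta$. These exponents are finite and satisfy (2). Hölder's inequality in each variable and $\int g=1$ imply
$$\|f\|_{\mathbf p(\theta)}\le\|g\|_{\mathbf p(\theta)}\le\|g\|_{\mathbf p}^{1-\theta}.$$
If $u_n\ge0$ with $\liminf u_n\ge u\ge0$ and $q_n\to q\in[1,\infty]$, then $\liminf\|u_n\|_{q_n}\ge\|u\|_q$. This is Fatou's lemma, applied for $q=\infty$ to the sets $\{u_n>c\}$ with $c<\|u\|_\infty$. Using it once for each variable, we obtain $\|f\|_{\mathbf p}\le\|g\|_{\mathbf p}$ as $\theta\downarrow0$.

*Necessity.* Adjoining independent coordinates that are uniform on $[0,1]$ changes neither side of the inequality. So it suffices to treat $d=1$ with $p<1$, and $d=2$ with $\mathbf p=(p,q)$, $p>q\ge1$. In the first case, Example 3.4 has $\|g\|_p=2^{1-1/p}<1=\|f\|_p$.

In the second case let $f=1/2$ on $\{|x|+|y|\le1\}$, and put
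$$b(x):=1\{\tfrac14<|x|<\tfrac12\}-1\{|x|\le\tfrac14\},\qquad g_t(x,y):=f(x,y)+\tfrac t2\,b(x)1\{|y|<\tfrac12\}$$
for $0<t<1$. If $h$ is convex, then $h(x,y)+h(-x,y)$ is nondecreasing in $x\ge0$, so $\int hg_t\ge\int hf$. By Lemma 2.1(b), $f$ is the approximation of $g_t$. For $|x|\le1$,
$$\|g_t(x,\cdot)\|_q^q=2^{-q}\big(1-2|x|+(1+tb(x))^q\big).$$
For small $t>0$, the supremum over $x$ is strictly smaller than for $t=0$. This settles $p=\infty$. For $p<\infty$, the derivative of $\|g_t\|_{\mathbf p}^p$ at $t=0$ is
$$2^{-p}p\int_{-1/2}^{1/2}(2-2|x|)^{p/q-1}b(x)\,dx<0 .\qquad∎$$

The next proof reduces the problem to a simplex, using the piecewise affine structure of the estimator [Cule, Samworth and Stewart (2010), Robeva, Sturmfels and Uhler (2019)]. On the simplex we use an argument of Cramér–Rao type.

**Proof of Theorem 2.5.** By (P.3), we may assume that $Q$ has finite support $\{x_1,\dots,x_m\}$. Let $K$ be its convex hull.

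*Reduction to simplices.* For $t\ge0$, let $\phi_t\in\Phi$ be the smallest concave function with $\phi_t(x_i)\ge\psi(x_i)+t|\ell(x_i)|$ for all $i$. Then $\phi_0\le\psi$ with equality at each $x_i$, so $\phi_0=\psi$ by uniqueness. Moreover, $\phi_t\to\psi$ uniformly on $K$ as $t\downarrow0$.

For each $t$, triangulate the cells on which $\phi_t$ is affine, without adding vertices. This dissects $K$ into simplices with vertices among the $x_i$, and on each of them $\phi_t$ interpolates the values of $\psi+t|\ell|$ at the vertices. There are only finitely many such dissections, so one of them occurs along a sequence $t\downarrow0$.

It follows that $\psi$ is affine on each simplex of this dissection. Along the sequence, $\phi_t=\psi+tu$, where $u$ is the piecewise affine interpolant of $|\ell|$. Therefore
$$0\ge L(\phi_t,Q)-L(\psi,Q)\ge t\int|\ell|\,dQ-\int(e^{tu}-1)\,dP,$$
and in the limit $\int|\ell|\,dQ\le\int u\,dP$. By concavity of the square root, it remains to prove
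$$\mathbb Eu\le\sqrt{4d+1}\,(\mathbb E\ell^2)^{1/2}, \tag{4}$$
where $\mathbb E$ is expectation under $P$ conditioned on one simplex $T$.

*The estimate on a simplex.* Let $v_0,\dots,v_d$ be the vertices of $T$ and $\lambda_0,\dots,\lambda_d$ the barycentric coordinates. Choose $s_i\in\{-1,1\}$ with $s_i\ell(v_i)=|\ell(v_i)|$. If all $s_i$ agree, then $u=|\ell|$ and (4) is clear. Otherwise $\kappa:=\sum_is_i$ satisfies $|\kappa|\le d-1$. Define
$$s:=\sum_is_i\lambda_i\in[-1,1],\qquad\xi(x):=\sum_is_i\lambda_i(x)(v_i-x),$$
and write $\partial:=\xi^\top\nabla$. Since $(v_j-x)^\top\nabla\lambda_i=1\{i=j\}-\lambda_i(x)$,
$$\partial\lambda_i=\lambda_i(s_i-s),\qquad\operatorname{div}\xi=\kappa-(d+1)s .$$
The first formula gives $\partial s=1-s^2$ and $\partial\partial\lambda_i=-2s\,\partial\lambda_i$. As $\ell$ and $\psi$ are affine on $T$, it follows that
$$\partial\ell=u-s\ell,\qquad\partial\partial\psi=-2s\,\partial\psi .$$
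It also shows that $\xi$ is tangent to every facet of $T$. With $\zeta:=\operatorname{div}\xi+\partial\psi$, the divergence theorem thus yields
$$\mathbb E(\partial w)=-\mathbb E(w\zeta)\qquad\text{for every polynomial }w .$$
Taking $w=\ell$, $w=s$ and $w=\zeta$ in turn, we get
$$\mathbb Eu=\mathbb E\big(\ell(s-\zeta)\big),\qquad\mathbb E(s\zeta)=-\mathbb E(1-s^2),$$
$$\mathbb E\zeta^2=(d+1)\mathbb E(1-s^2)+2\mathbb E(s\,\partial\psi).$$
Substituting $\partial\psi=\zeta-\kappa+(d+1)s$ gives
$$\mathbb E(s-\zeta)^2=(d+1)+(d+2)\mathbb Es^2-2\kappa\,\mathbb Es\le4d+1 .$$
Now (4) is the Cauchy–Schwarz inequality.

*Optimality.* Write $\sigma(x)$ for the sum of the coordinates of $x$. Let $P_n$ have density proportional to $e^{-\sigma}$ on the simplex with vertices $0,ne_1,\dots,ne_d$. Let $Q_n$ put mass $\int\lambda_i\,dP_n$ on the $i$th vertex. By Jensen's inequality and Lemma 2.1(b), $P_n$ is the approximation of $Q_n$.

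The mean $m_n$ and the variance of $\sigma$ under $P_n$ both tend to $d$. For $\ell=\sigma-a$ with $a>0$ and $n>a$,
$$\int|\ell|\,dQ_n=a\Big(1-\frac{m_n}n\Big)+(n-a)\frac{m_n}n\to a+d,\qquad\int\ell^2dP_n\to d+(a-d)^2 .$$
For $a=d+\frac12$, the limiting ratio is $(2d+\frac12)/\sqrt{d+\frac14}=\sqrt{4d+1}$. ∎

**Proof of Remark 2.6 and Theorem 2.7.** A real random variable $Z$ whose density has essential supremum $M$ satisfies the elementary bounds
$$\mathbb E|Z-\mathbb EZ|\ge\frac1{4M},\qquad\operatorname{Var}Z\ge\frac1{12M^2}. \tag{5}$$
If the density is log-concave, then also $M\le(\operatorname{Var}Z)^{-1/2}$ [Lovász and Vempala (2007), Lemma 5.5]. In that case $\mathbb E|Z-\mathbb EZ|\ge(\operatorname{Var}Z)^{1/2}/4$, so Theorem 2.5 gives the lower bound for $c_d$. The upper bound follows from the preceding example with $a=m_n$.

If $\ell$ is the centered first coordinate, the same facts give
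$$M(f)\le\Big(\int\ell^2dP\Big)^{-1/2}\le\frac{\sqrt{4d+1}}{\int|\ell|\,dQ}\le4\sqrt{4d+1}\,M(g).$$

For the lower bound in Theorem 2.7, take a simplex whose vertex $v_i$ has first coordinate $i$, for $0\le i\le d$. Let $X^*$ be uniform on it, with density $f$. Its first coordinate has variance $d/12$, so $M(f)\ge d^{-1/2}$ by (5).

Draw an index $J$ with $\Pr(J=i\mid X^*)=\lambda_i(X^*)$, and let $g$ be the density of $X:=(X^*+v_J)/2$. Then $X$ lies in the simplex and $\mathbb E(X\mid X^*)=X^*$. By Lemma 2.1(b), $f$ is the approximation of $g$.

The index $J$ is uniformly distributed. Given $J=i$, the barycentric coordinates of $X^*$ are Dirichlet distributed, with $i$th parameter $2$ and all others $1$. Representing them by gamma variables shows that $X$ has the distribution of
$$\tfrac{1+B}2\,v_J+\tfrac{1-B}2\,Z,$$
where $J$, $Z\sim f$ and $B\sim\mathrm{Beta}(1,d+1)$ are independent.

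Any unimodal density $u$ on $\mathbb R$ satisfies $\sum_iu(t-ci)\le1/c+\sup u$ for $c>0$. Indeed, each term other than the largest is at most the average of $u$ over the adjacent interval of length $c$ on the side of the largest term. Applying this conditionally on $B$, with $c=(1+B)/2$, gives
$$M(g)\le\frac1{d+1}\,\mathbb E\Big(2+\frac{2M(f)}{1-B}\Big)\le\frac{2+4M(f)}{d+1}.$$
Hence $M(f)/M(g)\ge(d+1)/(2\sqrt d+4)\ge\sqrt d/6$. ∎

**Proof of Theorem 3.1.** By the product property and (P.2), the density $(x,y)\mapsto g_1(y)g_2(x-y)$ on $\mathbb R^{2d}$ has approximation $f_1(y)f_2(x-y)$. Apply Theorem 2.2 with exponent $p$ for the coordinates of $x$ and exponent $q$ for those of $y$. ∎

**Proof of Theorem 3.2 and Remark 3.3.** Let $r$ be the density of $R$. The function $r^{1/\alpha}$ is a multiple of a log-concave density, which is its own approximation. So Theorem 3.1 gives $\|f\star_\alpha r^{1/\alpha}\|_1\le\|g\star_\alpha r^{1/\alpha}\|_1$. This is the claim for $\alpha>1$.

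Let $H$ denote differential entropy. By Lemma 2.1, $L(Q)=-H(P)$. Moreover, $Q'\preceq Q''$ implies $L(Q')\ge L(Q'')$, directly from the definition of $L$. Since $P_1\star P_2$ is log-concave and $P_1\star P_2\preceq Q_1\star Q_2$, we obtain
$$-L(Q_1\star Q_2)\ge H(P_1\star P_2). \tag{6}$$
The Shannon–Stam inequality $e^{2H(P_1\star P_2)/d}\ge e^{2H(P_1)/d}+e^{2H(P_2)/d}$ [Stam (1959)] now proves Remark 3.3. With $Q_1=Q$ and $Q_2=R$, (6) also gives
$$I_1(R,P)=H(P\star R)-H(P)\le L(Q)-L(Q\star R).$$

For the upper bound, let $m:=f\star r$. This is a bounded log-concave density with $m(Y)>0$ almost surely, and $L(Q\star R)\ge\mathbb E\log m(Y)$. Put $\Lambda(s,y):=f(y-s)/m(y)$ where $m(y)>0$, and $\Lambda:=0$ elsewhere. Then
$$L(Q)-L(Q\star R)\le\mathbb E\log\Lambda(S,Y).$$
The integral of $\Lambda$ under the product of the laws of $S$ and $Y$ is at most one. By Jensen's inequality, the right-hand side is therefore at most the Kullback–Leibler divergence of the joint law from this product, which is $I_1(R,Q)$. ∎

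The last two theorems need a convergence lemma. We set $\nabla\psi:=0$ wherever the gradient does not exist.

**Lemma 4.1.** *Let $D_1(Q_n,Q)\to0$ within $\mathcal Q_*$. Then $\nabla\psi_n\to\nabla\psi$ almost everywhere on $\Omega$. Let $1\le p<\infty$ and $h_c(z):=((\|z\|-c)^+)^p$. If*
$$\lim_{c\to\infty}\limsup_{n\to\infty}\int h_c(\nabla\psi_n)\,dP_n=0, \tag{7}$$
*then $f_n^{1/p}\nabla\psi_n\to f^{1/p}\nabla\psi$ in $L^p$.*

**Proof.** By (P.3), $\psi_n\to\psi$ pointwise on $\Omega$. For concave functions, this implies convergence of supergradients at every point where the limit is differentiable [Rockafellar (1970), Theorem 24.5].

Let $\pi_c$ be the projection onto the ball of radius $c$, so that $\|z-\pi_cz\|^p=h_c(z)$. By (P.3), $f_n^{1/p}\to f^{1/p}$ in $L^p$. Dominated convergence then gives $f_n^{1/p}\pi_c\nabla\psi_n\to f^{1/p}\pi_c\nabla\psi$ in $L^p$ for each $c$. The truncation errors vanish as $c\to\infty$, by (7) for the sequence and by Fatou's lemma for the limit. ∎

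The idea of deriving gradient inequalities from convolution inequalities is taken from Lieb (1977). For first variations of sup-convolutions, see Colesanti and Fragalà (2013).

**Proof of Theorem 3.5.** Let $g_n$ be the convolution of $g$ with the density $\varphi_n$ of $N(0,n^{-2}I)$. Then $D_1(Q_n,Q)\to0$. Since $g_n>0$, the function $\psi_n$ is finite, so $f_n$ is positive and locally Lipschitz.

First let $h(z)=\max_{j\le N}(a_j^\top z-c_j)$ be nonnegative, and assume that $K:=\operatorname{conv}\{a_1,\dots,a_N\}$ has interior points. The convex conjugate $h^*$ is finite and continuous on $K$ and infinite outside $K$. Also $h^*(0)\le0$. Thus $r_t(z):=\exp(-t\,h^*(-z/t))$ is a multiple of a log-concave density. For continuous $u\ge0$,
$$(u\star_\infty r_t)(x)=\max_{v\in K}u(x+tv)e^{-th^*(v)}\ge u(x).$$
Wherever $u$ is positive and differentiable,
$$\frac{u\star_\infty r_t-u}t\to\max_{v\in K}\big(v^\top\nabla u-h^*(v)u\big)=u\,h(\nabla u/u)\qquad(t\downarrow0).$$

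Theorem 3.1 with $p=1$ and $q=\infty$ shows that
$$\int(f_n\star_\infty r_t-f_n)\,dx\le\int(g_n\star_\infty r_t-g_n)\,dx .$$
Divide by $t$ and let $t\downarrow0$, using Fatou's lemma on the left. On the right, the quotients are bounded by $C\sup_{\|z\|\le C}(g_n+\|\nabla g_n\|)(x+z)$ for some $C$. This bound is integrable because $g_n$ is a Gaussian mixture. Hence
$$\int h(\nabla\psi_n)\,dP_n\le\int\max_j\big(a_j^\top\nabla g_n-c_jg_n\big)dx\le\int h(\rho_g)\,dQ. \tag{8}$$
The last step uses $\max_j(\varphi_n\star u_j)\le\varphi_n\star\max_ju_j$ and the fact that $\nabla g=0$ almost everywhere on $\{g=0\}$.

The assumption on $K$ is removed by adding $\eta\|z\|_1$ to $h$ and letting $\eta\downarrow0$. By monotone convergence, the outer inequality in (8) then holds for all nonnegative, lower semicontinuous, convex $h$.

The choice $h=h_c$ with $p=1$ verifies (7). By Lemma 4.1, $\nabla f_n\to f\nabla\psi$ in $L^1$, so $f\in W^{1,1}$ and $\rho_f=\nabla\psi$ almost everywhere. Letting $n\to\infty$, Fatou's lemma gives the assertion for $h\ge0$. For general $h$, subtract an affine minorant and note that both scores have mean zero. ∎

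**Proof of Theorem 3.7.** By the chain rule, a density $g$ satisfies $g^{1/p}\in W^{1,p}$ if and only if $g\in W^{1,1}$ and $\int\|\rho_g\|^pg<\infty$. In that case $p\nabla g^{1/p}=g^{1/p}\rho_g$. So Theorem 3.5 shows that $f_n^{1/p}$ and $f^{1/p}$ belong to $W^{1,p}$. With $u_n:=g_n^{1/p}$ and $u:=g^{1/p}$, it also gives
$$\int h_c(\nabla\psi_n)\,dP_n\le\big\|(p\|\nabla u_n\|-cu_n)^+\big\|_p^p\to\big\|(p\|\nabla u\|-cu)^+\big\|_p^p\qquad(n\to\infty).$$
The limit tends to zero as $c\to\infty$, because $\nabla u=0$ almost everywhere on $\{u=0\}$. Thus (7) holds, and Lemma 4.1 completes the proof. ∎
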